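# The Logic of Decentralised Doxastic Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a coalition often cannot pool their data. Each acts on its own readings and trusts that they agree, in some way, with the readings of the others. This paper studies such decentralised doxastic strategies in one-step games with finitely many actors and data variables, using a language that can test values for equality.

Whenever a finite specification implies that a strategy exists, a single finite protocol supplies that strategy in all games. In this protocol, each actor consults its beliefs, sorts its readings, and runs at most one of the strategies that the specification mentions. We also obtain a sound and weakly complete logical system and the finite model property. With the variables and actors given as part of the input, validity is 2NEXPTIME-complete, yet the smallest countermodels can be of non-elementary size. Sorting cannot be avoided, although neither the language nor the games have an order.

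## 1 Introduction

On the night of 1 July 2002, a Tupolev Tu-154 and a Boeing 757 were converging at the same flight level over southern Germany. Two advisers noticed the danger. The controller in Zurich ordered the Tupolev to descend. Seconds later, the airborne collision avoidance system, TCAS, ordered the Boeing to descend and the Tupolev to climb. Both aircraft descended. They collided near Überlingen, and all 71 people on board died (BFU 2004).

The accident had many causes, of which we model only one. Suppose that the controller stores the identifiers of the two aircraft in data variables $x_1,x_2$ and that TCAS stores them in $y_1,y_2$. Each adviser picks one aircraft to descend, and the collision is avoided if they pick the same one. They trust that they are looking at the same two aircraft, possibly listed in a different order:

$$\alpha\;=\;x_1\not\approx x_2\wedge\big((x_1\approx y_1\wedge x_2\approx y_2)\vee(x_1\approx y_2\wedge x_2\approx y_1)\big).$$

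Jiang and Naumov (2024) call a strategy *doxastic* if it is guaranteed to succeed provided that the trusted data is trustworthy. Building on their logics of data-informed strategies (2022a) and trust-based beliefs (2022b), they axiomatise the statement that a dataset informs such a strategy of a coalition. In their sense, dataset $\{x_1,x_2,y_1,y_2\}$ informs a strategy to avoid the collision: whoever sees all four values can tell both advisers what to do. The know-how logics of Naumov and Tao (2018) and of Liu and Wang (2025) likewise rest on pooled information.

But nobody saw all four values. Data is also split in Jiang and Naumov's own example, in which a Patriot battery fails because the clocks of its radar and its launcher disagree. What matters in both cases is whether there are *separate* decision functions, each using only the data of one actor, that succeed together. We call such a family of functions a *decentralised* strategy and write

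$$[\text{Controller}:\{x_1,x_2\},\ \text{TCAS}:\{y_1,y_2\}]^{\alpha}_{\varnothing}(\text{“no collision”}).\tag{1}$$

The superscript is the trust assumption. The subscript is a dataset known to all members.

Statement (1) is true, because each adviser can pick the aircraft with the *smaller* identifier. In fact, TCAS units break ties among themselves by comparing aircraft addresses (FAA 2011). This rule uses an order on values, which the problem never mentioned. One might expect other problems to need other outside structure, such as arithmetic or hash functions, so that no proof system could anticipate them all. We show that an order is all that is ever needed.

For one-step games with finitely many actors and variables, we prove the following.

1. If a formula implies that a decentralised strategy exists, then one finite *protocol*, based only on beliefs and comparisons, provides it in all games (Theorem 3).
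2. A logical system in which one axiom schema turns protocols into strategies is sound and weakly complete. Every invalid formula fails in a finite game (Theorems 1 and 2).
3. Validity is 2NEXPTIME-complete when the variables and actors are part of the input (Theorem 4).
4. Already for two actors, protocols without comparisons are not enough, the size of countermodels has no elementary bound, and strong completeness is impossible (Theorems 5–7).

Modalities may be negated and nested freely. For finitely many variables and actors, the language contains that of Jiang and Naumov, including their proposed modality with separate *ex ante* and *ex post* trust.

Strategies that are uniform for each agent separately are standard in alternating-time logics with imperfect information (Schobbens 2004; Jamroga and Ågotnes 2007). Those logics have no data values to compare. Without the strategy modality, our language is a part of the guarded fragment (Andréka, Németi, and van Benthem 1998; Grädel 1999), close to the local logic of equality and inclusion of Grädel and Pützstück (2021). Our protocols resemble knowledge-based programs (Fagin et al. 1997).

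The idea of using Ramsey theory to make a function depend only on the order of its arguments is well known. Naor and Stockmeyer (1995) apply it to local algorithms, Bodirsky, Pinsker, and Tsankov (2013) to definability, and Klin et al. (2015) to infinite constraint problems. Technically, the closest result is that of Barsukov, Pinsker, and Rydval (2025), who use it to decide, in 2NEXPTIME, implication between two sentences of guarded monotone strict NP. Their sentences can forbid larger patterns than our modality can. On the other hand, they are monotone, are not nested, and use a fixed finite set of colours. Our strategies choose from an arbitrary set of actions. To handle this, we combine the Ramsey argument with the signed votes and the clones of Jiang and Naumov (2024).

Sections 2 and 3 define games and the language, and Section 4 gives protocols and axioms. Section 5 proves completeness and its consequences. Section 6 contains the negative results. The appendix proves soundness, the Ramsey-theoretic lemma, and the complexity lower bound.

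## 2 Games

We fix a countably infinite set of atomic propositions, a finite nonempty set $V$ of data variables, and a finite set $\mathcal A$ of actors. Subsets of $V$ are *datasets*, and subsets of $\mathcal A$ are *coalitions*. Jiang and Naumov record only whether a variable has the same value in two states. To say that the readings of two actors agree, we need the values themselves.

**Definition 1.** A *game* is a tuple $(W,U,\{\bar w\}_{w\in W},\Delta,M,\pi)$, where

1. $W$ is a set of states,
2. $U$ is a nonempty set of values,
3. $\bar w\in U^V$ is the *valuation* of state $w$,
4. $\Delta$ is a nonempty set of actions,
5. $M\subseteq W\times\Delta^{\mathcal A}\times W$ is a mechanism,
6. $\pi(p)\subseteq W$ for each atomic proposition $p$.

A game is *finite* if $W$, $U$, and $\Delta$ are finite. As in Jiang and Naumov (2024), the mechanism may offer several outcomes or none, and distinct states may agree on all data. We write $h|X$ for the restriction of a function $h$ to $X$, and $w\sim_X u$ if $\bar w|X=\bar u|X$.

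A *team* $C$ is a coalition together with a dataset $C_a$ for each member $a\in C$. A *strategy* $s$ of team $C$ is a family of functions $s_a:U^{C_a}\to\Delta$, one for each $a\in C$. A profile $\delta\in\Delta^{\mathcal A}$ *follows $s$ in state $u$* if $\delta(a)=s_a(\bar u|C_a)$ for each $a\in C$.

## 3 Syntax and Semantics

A *feed* is a function $f:Y\to V$, where $Y\subseteq V$. Informally, it supplies the reading of $f(y)$ in place of $y$. Formulae are given by the grammar

$$\varphi::=p\mid x\approx y\mid\neg\varphi\mid(\varphi\to\varphi)\mid \mathsf B_f\varphi\mid[C]^{\varphi}_X\varphi,$$

where $x,y\in V$, $f$ is a feed, $C$ is a team, and $X$ is a dataset with $X\subseteq C_a$ for all $a\in C$. The other Boolean connectives are abbreviations. We call $[C]^\alpha_X\varphi$ a *strategy formula* with *goal* $\varphi$. Both $\alpha$ and $\varphi$ count as its subformulae.

**Definition 2.** Satisfaction in a state $w$ of a game is defined by the usual Boolean clauses and the following ones:

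1. $w\Vdash p$ if $w\in\pi(p)$,
2. $w\Vdash x\approx y$ if $\bar w(x)=\bar w(y)$,
3. $w\Vdash\mathsf B_f\varphi$, where $f:Y\to V$, if $u\Vdash\varphi$ for each state $u$ with $\bar u|Y=\bar w\circ f$,
4. $w\Vdash[C]^\alpha_X\varphi$ if team $C$ has a strategy $s$ such that $v\Vdash\varphi$ whenever $w\sim_Xu$, $u\Vdash\alpha$, profile $\delta$ follows $s$ in $u$, and $(u,\delta,v)\in M$.

In item 4, we say that $s$ *witnesses* the formula in $w$. A formula is *valid* if it holds in all states of all games.

Formula $\mathsf B_f\varphi$ says that $\varphi$ is believed by someone who takes the readings supplied by $f$ at face value. If $f$ is the identity on $X$, then $\mathsf B_f$ is data-informed knowledge, which we denote by $\mathsf K_X$.

The logic of Jiang and Naumov embeds as follows. For each of their variables $x$, add a variable $x^*$ for the quantity that $x$ is meant to report, and let $T^*$ be $\bigwedge_{x\in T}x\approx x^*$. Translate their belief $\mathsf B^T_X\varphi$ as $\mathsf K_X(T^*\to\varphi)$. Translate their strategy modality with ex ante trust $T_1$ and ex post trust $T_2$ as $[C]^{T_1^*}_X(T_2^*\to\varphi)$, where $C_a=X$ for all $a\in C$.

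Each of our games becomes one of theirs if $x$ is declared trustworthy exactly where $x\approx x^*$ holds, and the translation then preserves truth. Each of their games arises in this way: let the value of $x$ be the $\sim_x$-class of the state, and give $x^*$ the same value if $x$ is trustworthy and a dummy value otherwise.

## 4 Axioms

### 4.1 Protocols

A *fact* is a formula $x\approx y$, with *support* $\{x,y\}$, or a formula $\mathsf B_g\psi$, whose support is the range of $g$. Suppose that the support of a fact $\theta$ lies in the domain $Y$ of a feed $f$. Then $\theta^f$ denotes $f(x)\approx f(y)$ or $\mathsf B_{f\circ g}\psi$, respectively. By items 2 and 3 of Definition 2,

$$\text{if }\bar u|Y=\bar w\circ f,\text{ then }u\Vdash\theta\text{ iff }w\Vdash\theta^f.\tag{2}$$

In particular, the truth of a fact depends only on the values of its support.

Let $\Sigma$ be a finite set of formulae closed under subformulae. Let $\Sigma^+$ consist of $\Sigma$, all equations, and all formulae $\mathsf B_f\psi$ with $\psi\in\Sigma$. This set is finite, and its facts are closed under $\theta\mapsto\theta^f$.

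A *description* is a set $\sigma\subseteq\Sigma^+$. By $\hat\sigma$ we mean the conjunction of the formulae in $\sigma$ and the negations of those in $\Sigma^+\setminus\sigma$. By $\sigma|Y$ we mean the set of facts in $\sigma$ whose support lies in $Y$.

A *situation* is a pair $(\sigma,\preceq)$, where $\sigma$ is a description and $\preceq$ is a total preorder on $V$ in which $x$ and $y$ are tied exactly when $x\approx y\in\sigma$. The *view* of a member $a$ of team $C$ in this situation is $(\sigma|C_a,\preceq|C_a)$.

**Definition 3.** An *instruction* for $a\in C$ is either *idle* or a pair $(H,f)$, where $H=[D]^\beta_Z\psi\in\Sigma$, $a\in D$, and $f:D_a\to C_a$. A *$\Sigma$-protocol* for team $C$ assigns an instruction to each member and each of its views. It is *comparison-free* if the instructions do not depend on $\preceq$.

Instruction $(H,f)$ means "play your part of the strategy for $H$, using your reading $f(y)$ wherever that strategy asks for $y$". For example, a launcher may run, on its own clock, a strategy designed for the clock of the radar. Such an instruction has its intended effect when the readings agree.

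**Definition 4.** Protocol $P$ *activates* a formula $H=[D]^\beta_Z\psi\in\Sigma$ in situation $(\sigma,\preceq)$ if

1. $H\in\sigma$ and $\beta\in\sigma$,
2. each $a\in D$ belongs to $C$ and, for its view, receives an instruction $(H,f)$ such that $y\approx f(y)\in\sigma$ for all $y\in D_a$.

By $out_P(\sigma,\preceq)$ we denote the set of goals of the activated formulae.

The next abbreviation says that, under trust in $\alpha$, dataset $X$ informs the belief that $P$ leads to $\varphi$. Its outer conjunction ranges over all situations.

$$\langle P\rangle^\alpha_X\varphi\;=\;\mathsf K_X\Big(\alpha\to\bigwedge_{(\sigma,\preceq)}\Big(\hat\sigma\to\mathsf K_\varnothing\big(\textstyle\bigwedge out_P(\sigma,\preceq)\to\varphi\big)\Big)\Big).\tag{3}$$

We now explain how a protocol is run in a game.

**Lemma 1.** *In any game, each strategy formula $H=[D]^\beta_Z\psi$ has a strategy $s^H$ that witnesses it in all states where it holds.*

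*Proof.* Whether a strategy witnesses $H$ in $w$ depends only on $\bar w|Z$. For each $\bar c\in U^Z$, choose a witness $s^{\bar c}$ for the states with $\bar w|Z=\bar c$ if there is one, and any strategy otherwise. Since $Z\subseteq D_a$, we can put $s^H_a(\bar e)=s^{\bar e|Z}_a(\bar e)$. ∎

Fix these strategies, a default action, and any linear order on $U$. Each state $u$ determines a situation $(\tau_u,\preceq_u)$, where $\tau_u$ is the set of formulae of $\Sigma^+$ true in $u$, and $\preceq_u$ compares variables by their values. By (2), the view of $a$ in this situation depends only on $\bar u|C_a$.

The *execution* of $P$ is the following strategy. Given input $\bar u|C_a$, actor $a$ plays $s^H_a(\bar u\circ f)$ if the instruction for its view is $(H,f)$. In all other cases, it plays the default action.

### 4.2 The logical system

The axioms are the propositional tautologies and the following formulae.

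1. Truth: $\mathsf K_X\varphi\to\varphi$.
2. Distributivity: $\mathsf B_f(\varphi\to\psi)\to(\mathsf B_f\varphi\to\mathsf B_f\psi)$.
3. Introspection: $\theta^f\to\mathsf B_f\theta$ and $\neg\theta^f\to\mathsf B_f\neg\theta$, where $\theta$ is a fact with support in the domain of $f$.
4. Equality: $x\approx x$ and $x\approx y\to(x\approx z\to y\approx z)$.
5. Substitution: $\big(\bigwedge_{y\in Y}f(y)\approx g(y)\big)\to(\mathsf B_f\varphi\to\mathsf B_g\varphi)$, where $f,g:Y\to V$.
6. Strategic Introspection: $[C]^\alpha_X\varphi\to\mathsf K_X[C]^\alpha_X\varphi$.
7. Protocol: $\langle P\rangle^\alpha_X\varphi\to[C]^\alpha_X\varphi$, where $P$ is a $\Sigma$-protocol for team $C$, for any $\Sigma$.

The rules are Modus Ponens and Necessitation, which derives $\mathsf B_f\varphi$ from $\varphi$. We write $\vdash\varphi$ if $\varphi$ is derivable.

The Cooperation axiom of Pauly (2002) corresponds to the simplest protocols, in which each actor always receives the same instruction. Note that the preorders in (3) only index conjuncts. No order symbol occurs in any axiom.

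**Theorem 1 (soundness).** *If $\vdash\varphi$, then $\varphi$ is valid.*

Appendix A proves this theorem. It also shows that the execution of $P$ witnesses $[C]^\alpha_X\varphi$ wherever $\langle P\rangle^\alpha_X\varphi$ holds.

## 5 Completeness

Fix a finite set $\Sigma$ closed under subformulae. In this section, "protocol" means $\Sigma$-protocol. We identify the descriptions that can be refuted, in the manner of Pratt's (1979) elimination of types, and build a finite game from the rest.

### 5.1 Types

**Definition 5.** A description $\tau$ is a *type* if

1. membership in $\tau$ respects the truth tables of the negations and implications in $\Sigma$,
2. the relation $\{(x,y)\mid x\approx y\in\tau\}$ is an equivalence relation,
3. $\mathsf B_f\psi\in\tau$ iff $\mathsf B_g\psi\in\tau$, whenever $f,g:Y\to V$ and $f(y)\approx g(y)\in\tau$ for all $y\in Y$,
4. if $\mathsf K_X\psi\in\tau$, then $\psi\in\tau$,
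5. if $[C]^\alpha_X\psi\in\tau$, then $\mathsf K_X[C]^\alpha_X\psi\in\tau$.

A description $\tau$ is *consistent* if $\nvdash\neg\hat\tau$. By axioms 1, 4, 5, and 6, every consistent description is a type.

Type $\sigma$ *matches $\tau$ along* $f:Y\to V$ if, for each fact $\theta\in\Sigma^+$ with support in $Y$, we have $\theta\in\sigma$ iff $\theta^f\in\tau$. For the identity on $X$, this means $\sigma|X=\tau|X$. Matching along any feed implies $\sigma|\varnothing=\tau|\varnothing$.

A *target* is a formula $[C]^\alpha_X\varphi$ with $\alpha,\varphi\in\Sigma$. It need not itself belong to $\Sigma$. There are finitely many targets. In the next two definitions, $S$ is a set of types and $\tau\in S$.

**Definition 6.** A protocol $P$ for team $C$ *wins* target $[C]^\alpha_X\varphi$ *at $\tau$ in $S$* if $\varphi\in\sigma'$ whenever

1. $(\sigma,\preceq)$ is a situation with $\sigma\in S$, $\sigma|X=\tau|X$, and $\alpha\in\sigma$,
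2. $\sigma'\in S$, $\sigma'|\varnothing=\tau|\varnothing$, and $out_P(\sigma,\preceq)\subseteq\sigma'$.

**Definition 7.** Type $\tau$ is *defective in $S$* if at least one of the following holds:

1. for some $\mathsf B_f\psi\in\Sigma^+\setminus\tau$, each $\sigma\in S$ that matches $\tau$ along $f$ contains $\psi$,
2. some protocol wins, at $\tau$ in $S$, a strategy formula from $\Sigma\setminus\tau$.

**Lemma 2.** *Let $S$ be a set of types that includes all consistent descriptions, and let $\tau\in S$.*

1. *If $P$ wins target $[C]^\alpha_X\varphi$ at $\tau$ in $S$, then $\vdash\hat\tau\to\langle P\rangle^\alpha_X\varphi$.*
2. *If $\tau$ is defective in $S$, then $\tau$ is not consistent.*

*Proof.* We first show that, for any type $\tau'$, feed $f$, and formula $\chi$,

$$\text{if }\vdash\hat\sigma\to\chi\text{ for all }\sigma\in S\text{ matching }\tau'\text{ along }f,\text{ then }\vdash\hat\tau'\to\mathsf B_f\chi.\tag{4}$$

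For each fact $\theta\in\Sigma^+$ with support in the domain of $f$, take $\theta$ if $\theta^f\in\tau'$ and $\neg\theta$ otherwise. Let $\mu$ be the conjunction of these formulae. By Introspection, Distributivity, and Necessitation, $\vdash\hat\tau'\to\mathsf B_f\mu$.

The disjunction of $\hat\sigma$ over all descriptions is a tautology, and the descriptions outside $S$ are refutable. Thus, $\vdash\bigvee_{\sigma\in S}\hat\sigma$. If $\sigma$ does not match $\tau'$ along $f$, then $\vdash\hat\sigma\to\neg\mu$. Hence, $\vdash\mu\to\chi$, and (4) follows by Necessitation and Distributivity.

For part 1, let $\chi$ be the formula under $\mathsf K_X$ in (3). By (4), it suffices to derive $\hat\sigma\to\chi$ for each $\sigma\in S$ with $\sigma|X=\tau|X$. This is immediate if $\alpha\notin\sigma$. Otherwise, since distinct descriptions exclude each other, it suffices to derive

$$\hat\sigma\to\mathsf K_\varnothing\big(\textstyle\bigwedge out_P(\sigma,\preceq)\to\varphi\big)$$

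for each situation $(\sigma,\preceq)$. By Definition 6, each $\sigma'\in S$ with $\sigma'|\varnothing=\sigma|\varnothing$ either contains $\varphi$ or omits a member of $out_P(\sigma,\preceq)$. So (4) applies with the empty feed.

For part 2, consider the two kinds of defect. In the first, (4) gives $\vdash\hat\tau\to\mathsf B_f\psi$. In the second, part 1 and the Protocol axiom give $\vdash\hat\tau\to[C]^\alpha_X\varphi$ for the formula that is won. Either way, the negation of the conclusion is a conjunct of $\hat\tau$. ∎

In particular, the set of all consistent descriptions has no defective member.

### 5.2 Canonical Game

Until Lemma 10, let $S$ be a nonempty set of types that has no defective member and in which $\tau|\varnothing$ is the same for all $\tau\in S$.

The values of the canonical game will be the elements of a relational structure that records beliefs. A *structure* is a finite, possibly empty, set $A$ with a relation $R_{Y,\psi}\subseteq A^Y$ for each nonempty $Y\subseteq V$ and each $\psi\in\Sigma$. Substructures are always induced, and an *embedding* is an isomorphism onto a substructure.

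**Definition 8.** A valuation $\bar d\in A^V$ *realises* type $\tau$ if

1. $\bar d(x)=\bar d(y)$ iff $x\approx y\in\tau$,
2. $\bar d\circ f\in R_{Y,\psi}$ iff $\mathsf B_f\psi\in\tau$, for each nonempty feed $f:Y\to V$ and each $\psi\in\Sigma$.

By items 2 and 3 of Definition 5, there is a structure $\mathfrak A_\tau$ on the equivalence classes of variables in which the quotient map $q_\tau$ realises $\tau$. Composing a valuation with an embedding preserves realisation.

**Lemma 3.** *Let $\bar d$ realise $\tau\in S$ and $\bar e$ realise $\sigma\in S$, possibly in different structures. Then $\sigma$ matches $\tau$ along $f:Y\to V$ iff the rule $\bar e(y)\mapsto\bar d(f(y))$ defines an isomorphism between the substructures on $\bar e(Y)$ and $\bar d(f(Y))$.*

*Proof.* The rule defines a bijection iff the matching condition holds for equations. The nonempty tuples over $\bar e(Y)$ are the functions $\bar e\circ g$ with $g:Z\to Y$ and $Z\neq\varnothing$. Such a tuple is in $R_{Z,\psi}$ iff $\mathsf B_g\psi\in\sigma$. Its image $\bar d\circ f\circ g$ is in $R_{Z,\psi}$ iff $(\mathsf B_g\psi)^f\in\tau$. Finally, for the empty feed $g$, the matching condition holds because $\sigma|\varnothing=\tau|\varnothing$. ∎

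**Definition 9.** A structure $\mathfrak U$ is *$k$-rich* if, for each structure $\mathfrak B$ with at most $k$ elements, every embedding of a substructure of $\mathfrak B$ into $\mathfrak U$ extends to an embedding of $\mathfrak B$.

The next lemma is due to Fagin (1976). See Fiuk (2026) for random models of guarded formulae.

**Lemma 4.** *For each $k\ge1$, there is a $k$-rich structure.*

*Proof.* Take $N$ elements and put each tuple in each relation independently with probability $1/2$. It suffices to extend embeddings by one point at a time. Fix fewer than $k$ elements and a required pattern for the tuples over them and one more point that contain this point. Each of the other elements has this pattern, independently, with probability at least some $\varepsilon>0$ that does not depend on $N$. There are $O(N^k)$ such requirements. Thus, the probability that one of them fails is $O(N^k(1-\varepsilon)^{N-k})$, which tends to zero. ∎

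Let $\mathfrak U$ be a $k$-rich structure, where $k\ge|V|$ is the number supplied by Lemma 8 below.

**Definition 10.** The *canonical game* is defined as follows.

1. $U$ is the set of elements of $\mathfrak U$.
2. States are the pairs $w=(\tau,\bar d)$ such that $\bar d$ realises $\tau\in S$ in $\mathfrak U$. We put $F(w)=\tau$ and $\bar w=\bar d$.
3. Actions are *idle* and the pairs $(H,\bar h)$, where $H\in\Sigma$ is a strategy formula and $\bar h\in U^Y$ for some $Y\subseteq V$.
4. Profile $\delta$ *triggers* $H=[D]^\beta_Z\psi$ in state $u$ if $H,\beta\in F(u)$ and $\delta(a)=(H,\bar u|D_a)$ for all $a\in D$. We put $(u,\delta,v)\in M$ if $F(v)$ contains the goal of every formula that $\delta$ triggers in $u$.
5. $\pi(p)=\{w\mid p\in F(w)\}$.

This game is finite. Each $\sigma\in S$ is the type of some state, because richness extends the empty embedding to $\mathfrak A_\sigma$. The mechanism adapts the signed votes of Jiang and Naumov: here each actor must sign with the values of its own dataset.

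### 5.3 Properties of the belief modality

In the next two lemmas, $\psi\in\Sigma$ and $f:Y\to V$.

**Lemma 5.** *If $\mathsf B_f\psi\in F(w)$ and $\bar u|Y=\bar w\circ f$, then $\psi\in F(u)$.*

*Proof.* The rule in Lemma 3 is the identity map, so $F(u)$ matches $F(w)$ along $f$. Since $(\mathsf K_Y\psi)^f=\mathsf B_f\psi$, we have $\mathsf K_Y\psi\in F(u)$. Item 4 of Definition 5 gives $\psi\in F(u)$. ∎

**Lemma 6.** *If $\mathsf B_f\psi\notin F(w)$, then there is a state $u$ with $\bar u|Y=\bar w\circ f$ and $\psi\notin F(u)$.*

*Proof.* Type $F(w)$ is not defective, so some $\sigma\in S$ matches it along $f$ and omits $\psi$. By Lemma 3, the rule $q_\sigma(y)\mapsto\bar w(f(y))$ embeds a substructure of $\mathfrak A_\sigma$ into $\mathfrak U$. By richness, it extends to an embedding $j$ of $\mathfrak A_\sigma$. Take $u=(\sigma,j\circ q_\sigma)$. ∎

### 5.4 Properties of the strategy modality

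**Lemma 7.** *If $G=[C]^\alpha_X\varphi\in F(w)$, then team $C$ has a strategy $s$ such that $\varphi\in F(v)$ whenever $w\sim_Xu$, $\alpha\in F(u)$, profile $\delta$ follows $s$ in $u$, and $(u,\delta,v)\in M$.*

*Proof.* Let $s_a(\bar g)=(G,\bar g)$. By item 5 of Definition 5 and Lemma 5, $G\in F(u)$. Thus, $\delta$ triggers $G$ in $u$, and so $\varphi\in F(v)$. ∎

The other direction is the central step. It must defeat *every* strategy, including those that treat values in an arbitrary way or guess values that they cannot see. Appendix B gives the proof.

**Lemma 8.** *There is a number $k\ge|V|$ such that the following holds in the canonical game over any $k$-rich structure. Suppose that no protocol wins target $[C]^\alpha_X\varphi$ at $F(w)$ in $S$. Then, for each strategy $s$ of team $C$, there is a triple $(u,\delta,v)\in M$ such that $w\sim_Xu$, $\alpha\in F(u)$, profile $\delta$ follows $s$ in $u$, and $\varphi\notin F(v)$.*

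### 5.5 Final Steps

**Lemma 9.** *For each $\psi\in\Sigma$ and each state $w$ of the canonical game, $w\Vdash\psi$ iff $\psi\in F(w)$.*

*Proof.* We use induction on $\psi$. Atomic propositions are covered by Definition 10, equations by Definition 8, and Boolean connectives by Definition 5. For $\mathsf B_f\chi$, apply Lemmas 5 and 6 and the induction hypothesis.

Let $\psi=[C]^\alpha_X\varphi$. If $\psi\in F(w)$, then, by the induction hypothesis for $\alpha$ and $\varphi$, the strategy from Lemma 7 witnesses $\psi$ in $w$. If $\psi\notin F(w)$, then no protocol wins $\psi$ at $F(w)$, because $F(w)$ is not defective. By Lemma 8 and the induction hypothesis, no strategy witnesses $\psi$ in $w$. ∎

**Lemma 10.** *Let $S$ be any set of types without defective members, and let $\tau\in S$. Some state of a finite game satisfies exactly those formulae of $\Sigma$ that belong to $\tau$, and falsifies each target that no protocol wins at $\tau$ in $S$.*

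*Proof.* Remove from $S$ each $\sigma$ with $\sigma|\varnothing\ne\tau|\varnothing$. For the remaining types, this changes neither winning nor defectiveness. Take a state of type $\tau$ in the canonical game and apply Lemmas 8 and 9. ∎

**Theorem 2 (completeness).** *If $\nvdash\varphi$, then $\varphi$ is false in some state of a finite game.*

*Proof.* Let $\Sigma$ be the set of subformulae of $\varphi$, and let $S$ be the set of consistent descriptions. Since $\vdash\bigvee_{\tau\in S}\hat\tau$ and $\nvdash\varphi$, some $\tau\in S$ omits $\varphi$. Apply Lemmas 2 and 10. ∎

**Theorem 3 (protocols suffice).** *Suppose that $\gamma\to[C]^\alpha_X\varphi$ is valid, and let $\Sigma$ be the set of subformulae of $\gamma$, $\alpha$, and $\varphi$. Then there is a $\Sigma$-protocol $P$ for team $C$ such that $\vdash\gamma\to\langle P\rangle^\alpha_X\varphi$. In every game, the execution of $P$ witnesses $[C]^\alpha_X\varphi$ in all states that satisfy $\gamma$.*

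*Proof.* Let $S$ be the set of consistent descriptions. Consider any $\tau\in S$ that contains $\gamma$. Some protocol wins $[C]^\alpha_X\varphi$ at $\tau$ in $S$, since otherwise Lemma 10 would refute the valid implication.

Winning at $\tau$ depends only on $\tau|X$. Choose one winning protocol for each set $\tau|X$ that arises in this way. Because $X\subseteq C_a$, the view of each member in a situation $(\sigma,\preceq)$ determines $\sigma|X$. Let $P$ give the instruction of the protocol chosen for $\sigma|X$, or *idle* if none was chosen.

Then $P$ wins at each $\tau\in S$ that contains $\gamma$. By Lemma 2, $\vdash\hat\tau\to\langle P\rangle^\alpha_X\varphi$ for all such $\tau$. Hence, $\vdash\gamma\to\langle P\rangle^\alpha_X\varphi$. The last statement follows from Theorem 1 and Lemma 12. ∎

**Theorem 4 (complexity).** *Given finite sets $V$ and $\mathcal A$ and a formula $\varphi$, deciding whether $\varphi$ is valid is 2NEXPTIME-complete. Hardness holds for two actors and formulae in which all feeds are identities.*

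*Proof.* Let $\Sigma$ be the set of subformulae of $\varphi$. An *elimination* starts with the set of all types and repeatedly removes a type that is defective in the current set. We claim that $\varphi$ is valid iff some elimination leaves only types that contain $\varphi$.

By Lemma 2 and induction, no elimination removes a consistent description. So, if all remaining types contain $\varphi$, then $\vdash\varphi$, and $\varphi$ is valid. Conversely, eliminate until no defective type is left. If a remaining type omits $\varphi$, then $\varphi$ is not valid by Lemma 10.

For an input of length $n$, set $\Sigma^+$ has $2^{O(n\log n)}$ elements. Thus, the number of situations and the size of a protocol are at most $2^{2^{O(n\log n)}}$. Guess an elimination together with the formula and, where needed, the protocol that justifies each removal. Definitions 5–7 can be checked in time polynomial in the same bound. Hardness is proved in Appendix C. ∎

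Since there are finitely many $\Sigma$-protocols, it follows that the protocol in Theorem 3 can be computed.

## 6 Comparisons, Registers, and Compactness

The results of this section, like the lower bound in Theorem 4, encode coordination problems for two actors $a$ and $b$. A formula is *static* if it contains no strategy modality.

**Definition 11.** A *task* consists of a team $C$ with members $a$ and $b$, a dataset $X\subseteq C_a\cap C_b$, a finite nonempty set $\Lambda$ of colours, and finitely many *rules* $(\alpha_j,\rho_j)$, where $\alpha_j$ is static and $\rho_j\subseteq\Lambda^2$. A *solution in state $w$* is a pair of functions $c_a:U^{C_a}\to\Lambda$ and $c_b:U^{C_b}\to\Lambda$ such that

$$\big(c_a(\bar u|C_a),\,c_b(\bar u|C_b)\big)\in\rho_j\quad\text{whenever }w\sim_Xu\text{ and }u\Vdash\alpha_j.$$

Given a task, take fresh atomic propositions $m_{a,t}$ and $m_{b,t}$ for $t\in\Lambda$, and $r_j$ for each rule. Write $[a]$ for $[D]^\top_\varnothing$, where team $D$ has the single member $a$ and $D_a=\varnothing$, and similarly for $[b]$. Let $sol$ be the formula

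$$\Big(\bigwedge_{t\in\Lambda}\big([a]m_{a,t}\wedge[b]m_{b,t}\big)\wedge\bigwedge_j[\varnothing]^{\neg\alpha_j}_\varnothing r_j\Big)\to[C]^\top_X\bigwedge_j\Big(r_j\vee\bigvee_{(t,t')\in\rho_j}(m_{a,t}\wedge m_{b,t'})\Big).$$

For a game $\mathcal G$, define a game $\mathcal G^*$ with the same values and with $\Delta=\Lambda$. Its states are the pairs $(u,E)$, where $u$ is a state of $\mathcal G$ and $E$ is a set of the fresh propositions. State $(u,E)$ inherits the valuation and the old propositions from $u$, and the fresh propositions true in it are those in $E$. Under profile $\delta$, its only successor is

$$\big(u,\ \{m_{a,\delta(a)},m_{b,\delta(b)}\}\cup\{r_j\mid u\nVdash\alpha_j\}\big).$$

By induction, $u$ and $(u,E)$ satisfy the same static formulae without fresh propositions.

**Lemma 11.** *Let $w$ be a state of a game $\mathcal G$.*

1. *If the task has a solution in $w$, then $w\Vdash sol$.*
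2. *In $\mathcal G^*$, constant strategies witness all conjuncts of the antecedent of $sol$. Any witness of the consequent in $(w,\varnothing)$ is a solution in $w$.*

*Proof.* For part 1, assume the antecedent. For each colour $t$, actor $a$ has an action that guarantees $m_{a,t}$ from every state, and so does $b$ for $m_{b,t}$. Let each actor play the action for the colour that the solution prescribes. Consider a resulting transition from a state $u\sim_Xw$. If $u\nVdash\alpha_j$, then the outcome satisfies $r_j$. Otherwise, the two colours form a pair in $\rho_j$. In both cases, the outcome satisfies the $j$-th conjunct of the goal.

For part 2, the first statement follows from the definition of the mechanism. If $u\Vdash\alpha_j$, then the successor of $(u,E)$ under $\delta$ satisfies the $j$-th conjunct of the goal only if $(\delta(a),\delta(b))\in\rho_j$. This gives the second statement. ∎

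We first return to Überlingen. The argument is a symmetry argument in the style of Angluin (1980).

**Theorem 5.** *With at least two actors and four variables, the system becomes incomplete if the Protocol axiom is restricted to comparison-free protocols.*

*Proof.* Let $C_a=\{x_1,x_2\}$, $C_b=\{y_1,y_2\}$, $X=\varnothing$, and $\Lambda=\{1,2\}$. Take the rules

$$(x_1\not\approx x_2\wedge x_1\approx y_1\wedge x_2\approx y_2,\ =),\qquad(x_1\not\approx x_2\wedge x_1\approx y_2\wedge x_2\approx y_1,\ \ne).$$

In any game, order the values and let each actor output the position of its smaller reading. This is a solution, so $sol$ is valid.

Now let $\mathcal G$ have $U=\{0,1\}$, one state for each valuation, and no true atomic propositions. Let $\iota$ exchange the two values. It acts on the states of $\mathcal G^*$, preserving the atomic propositions and the mechanism. Call a strategy *symmetric* if its actions are unchanged when $\iota$ is applied to its inputs. Interpret formulae in $\mathcal G^*$ allowing only symmetric strategies in Definition 2.

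By induction on formulae, $w$ and $\iota w$ satisfy the same formulae, and a symmetric strategy witnesses a formula in $w$ iff it does so in $\iota w$. Thus, in Lemma 1, we can choose the same symmetric strategy for $\bar c$ and $\iota\circ\bar c$, which makes $s^H$ symmetric.

A comparison-free protocol gives the same instructions in $w$ and $\iota w$, so its execution is symmetric as well. The proofs in Appendix A therefore apply unchanged. They show that all theorems of the restricted system hold throughout $\mathcal G^*$ under this interpretation.

However, $sol$ fails. By Lemma 11, its antecedent holds, and a symmetric witness of its consequent would be a solution with $c_b(0,1)=c_b(1,0)$. The rules require both $c_a(0,1)=c_b(0,1)$ and $c_a(0,1)\ne c_b(1,0)$, which is a contradiction. ∎

Next, we ask how large the games in Theorem 2 must be. Let $N_1=4$ and $N_{n+1}=\binom{N_n}{\lfloor N_n/2\rfloor}$. Since $N_{n+1}\ge2^{N_n}/(N_n+1)$, this sequence outgrows every tower of exponentials of fixed height. The proof below uses the classical colourings of shift graphs (Harner and Entringer 1972), which also underlie the results of Cole and Vishkin (1986) and Linial (1992).

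**Theorem 6.** *For each $n\ge1$, there is a formula with two actors, $2n$ variables, and $O(n)$ symbols that is not valid, but holds throughout every game in which the variables take at most $N_n$ different values in total.*

*Proof.* Let $C_a=\{x_1,\dots,x_n\}$, $C_b=\{y_1,\dots,y_n\}$, $X=\varnothing$, and $|\Lambda|=4$. Take the formula $sol$ for the rules

$$\Big(\bigwedge_{i\le n}x_i\approx y_i,\ =\Big),\qquad\Big(\bigwedge_{i\le n}x_i\not\approx y_i\wedge\bigwedge_{i<n}y_i\approx x_{i+1},\ \ne\Big).$$

Call $c:U^n\to\Lambda$ *proper* if $c(d_1,\dots,d_n)\ne c(d_2,\dots,d_{n+1})$ whenever $d_i\ne d_{i+1}$ for all $i$. A proper function on the values that occur, used by both actors, gives a solution.

We show by induction on $n$ that a proper function exists if $|U|\le N_n$. For $n=1$, take an injection. If $|U|\le N_{n+1}$, identify the values with distinct subsets, all of the same size, of a set $U'$ with $N_n$ elements. Choose $h(d,d')\in d\setminus d'$ for $d\ne d'$, and define $h(d,d)\in U'$ arbitrarily. If $d\ne d'$ and $d'\ne d''$, then $h(d,d')\notin d'$ and $h(d',d'')\in d'$, so these two elements differ. Hence, if $c$ is proper on $(U')^n$, then $c(h(d_1,d_2),\dots,h(d_n,d_{n+1}))$ is proper on $U^{n+1}$. By Lemma 11, $sol$ holds in the games named in the theorem.

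Now let $U=\mathbb N$, with one state for each valuation. Any solution consists of two equal proper functions. By Ramsey's theorem, there are numbers $d_1<\dots<d_{n+1}$ all of whose increasing $n$-tuples have the same colour. Thus, there is no solution, and $sol$ is not valid by Lemma 11. ∎

For instance, $N_4=184756$ and $N_5>2^{184000}$. So there is a short invalid formula about two actors, with five registers each, that holds whenever the registers are 184,000 bits wide.

Finally, the system of Jiang and Naumov is strongly complete. This property is lost once data is not pooled.

**Theorem 7.** *With at least two actors and two variables, there is a set $\Gamma$ of formulae with a semantic consequence that follows from no finite subset of $\Gamma$. Hence, no sound system with finite proofs is strongly complete.*

*Proof.* Let $C_a=\{x\}$, $C_b=\{y\}$, $X=\varnothing$, and $\Lambda=\{0,1\}$. Take the rules $(\neg e,=)$ and $(e,\ne)$, where $e$ is an atomic proposition. For odd $m\ge3$ and $i\in\mathbb Z_m$, let

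$$\xi^m_i=\mathsf K_{\{x\}}p^m_i\wedge\bigwedge_{j\ne i}\neg\mathsf K_{\{x\}}p^m_j.$$

Define $\eta^m_i$ in the same way from variable $y$ and propositions $q^m_i$. Let $\Gamma$ consist of the formulae

$$\gamma_m=\mathsf K_\varnothing\bigvee_{i\in\mathbb Z_m}\big(\xi^m_i\wedge(\neg e\to\eta^m_i)\wedge(e\to\eta^m_{i+1})\big).$$

Suppose that $\Gamma$ holds. Form a bipartite multigraph with the values of $x$ on the left, the values of $y$ on the right, and one edge for each state. An edge has weight 1 if its state satisfies $e$, and weight 0 otherwise. By $\gamma_m$, the vertices have labels in $\mathbb Z_m$ such that each weight is the right label minus the left label.

Thus, the alternating sum of the weights along any closed walk is divisible by every odd $m$, and so is zero. Each closed walk therefore has even weight. Colouring each vertex by the parity of the weight of a path from a fixed vertex of its component gives a solution. Hence, $sol$ follows from $\Gamma$.

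Given finitely many formulae $\gamma_m$, let $N\ge3$ be an odd common multiple of their indices. Take the states $(d,\epsilon)\in\mathbb Z_N\times\{0,1\}$, with $x=d$, $y=d+\epsilon$, and all other variables constant. Let $e$ hold iff $\epsilon=1$. Let $p^m_i$ and $q^m_i$ hold iff $x\equiv i$ and $y\equiv i$ modulo $m$, respectively. The chosen formulae hold, but a solution would properly colour a cycle of length $N$ with two colours. By Lemma 11, they do not imply $sol$. ∎

## 7 Conclusion

When actors cannot pool their data, every one-step strategy whose existence follows from a formula can be assembled from the strategies that the specification mentions, using beliefs and comparisons alone. This principle axiomatises the logic and decides it, even though countermodels can be far too large to search for. The results assume finitely many actors and variables, and equality as the only built-in relation between values. We leave open whether a similar principle holds for actors who store values and act repeatedly.

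# Technical Appendix

## A Soundness

Truth, Distributivity, and Equality follow directly from Definition 2, and Introspection follows from (2). The antecedent of Substitution says that $\bar w\circ f=\bar w\circ g$, so its two belief modalities range over the same states. Strategic Introspection holds because item 4 of Definition 2 depends on $w$ only through $\bar w|X$. Both rules preserve truth in all states of a given game. The next lemma covers the Protocol axiom and completes the proof of Theorem 1.

**Lemma 12.** *Let $P$ be a $\Sigma$-protocol for team $C$. If $w\Vdash\langle P\rangle^\alpha_X\varphi$, then the execution of $P$ witnesses $[C]^\alpha_X\varphi$ in $w$.*

*Proof.* Suppose that $w\sim_Xu$, $u\Vdash\alpha$, profile $\delta$ follows the execution in $u$, and $(u,\delta,v)\in M$. Since $u\Vdash\hat\tau_u$, formula (3) gives

$$u\Vdash\mathsf K_\varnothing\big(\textstyle\bigwedge out_P(\tau_u,\preceq_u)\to\varphi\big).$$

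It thus suffices to show that $v$ satisfies the goal of each formula $H=[D]^\beta_Z\psi$ activated in $(\tau_u,\preceq_u)$.

By Definition 4, $u\Vdash H$ and $u\Vdash\beta$. Also, each $a\in D$ belongs to $C$ and has an instruction $(H,f)$ with $\bar u\circ f=\bar u|D_a$. Hence, $\delta(a)=s^H_a(\bar u|D_a)$, so $\delta$ follows $s^H$ in $u$. Since $s^H$ witnesses $H$ in $u$, we get $v\Vdash\psi$. ∎

## B Proof of Lemma 8

Fix a type $\tau\in S$ and a target $[C]^\alpha_X\varphi$. There are finitely many such pairs, so it is enough to find a number $k$ that works for this target and all states of type $\tau$.

The plan is to find a part of the canonical game on which a given strategy achieves no more than some protocol does.

### B.1 Extensions

We use the following theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978). See also Hubička and Konečný (2025, Theorem 2.7). An *ordered* structure has a linear order on its elements, which embeddings must preserve.

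> Let $\mathfrak A$ and $\mathfrak B$ be finite ordered structures in a finite relational signature, and let $r\ge1$. There is a finite ordered structure $\mathfrak R$ such that, for each colouring of the copies of $\mathfrak A$ in $\mathfrak R$ with $r$ colours, some copy of $\mathfrak B$ in $\mathfrak R$ has all its copies of $\mathfrak A$ in one colour.

We need a version that keeps the values of $X$ fixed. Let $\mathfrak X$ be the substructure of $\mathfrak A_\tau$ on $q_\tau(X)$. An *extension* is a structure that has $\mathfrak X$ as a substructure, together with a linear order on its other elements, which we call *new*. Embeddings of extensions fix $\mathfrak X$ pointwise and preserve this order. Each set of new elements, together with $\mathfrak X$, induces a *subextension*.

**Lemma 13.** *For each extension $\mathfrak B$ and each $r\ge1$, there is an extension $\mathfrak R$ with the following property. For each colouring of the sets of new elements of $\mathfrak R$ with $r$ colours, there is a copy of $\mathfrak B$ in $\mathfrak R$ within which sets that induce isomorphic subextensions have the same colour.*

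*Proof.* Introduce a relation symbol for each $R_{Y,\psi}$ and each way of filling a proper subset of its places with elements of $\mathfrak X$. Interpret this symbol on the new elements by filling the remaining places. This gives a one-to-one correspondence between extensions and finite ordered structures in a finite signature, and the correspondence respects embeddings. So the theorem above holds for extensions.

List the subextensions of $\mathfrak B$ that have new elements as $\mathfrak A_1,\dots,\mathfrak A_m$. Let $\mathfrak R_0=\mathfrak B$, and obtain $\mathfrak R_i$ by applying the theorem to $\mathfrak A_i$ and $\mathfrak R_{i-1}$. Take $\mathfrak R=\mathfrak R_m$. Given a colouring, pass successively to copies of $\mathfrak R_{m-1},\dots,\mathfrak R_0$ in which the copies of $\mathfrak A_m,\dots,\mathfrak A_1$, respectively, have one colour. ∎

### B.2 Clones

Call a situation $\xi=(\sigma,\preceq)$ *relevant* if $\sigma\in S$ and $\sigma|X=\tau|X$. By Lemma 3, the rule $q_\sigma(x)\mapsto q_\tau(x)$, for $x\in X$, identifies a substructure of $\mathfrak A_\sigma$ with $\mathfrak X$. Order the other elements of $\mathfrak A_\sigma$ according to $\preceq$. We obtain an extension $\mathfrak A_\xi$ and a valuation $\bar e_\xi$ onto it that realises $\sigma$ and satisfies $\bar e_\xi|X=q_\tau|X$. We take these extensions to have pairwise disjoint sets of new elements.

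For each $a\in C$, the *$a$-clone* of $\mathfrak A_\xi$ is the copy obtained by replacing each element outside $\bar e_\xi(C_a)$ with a fresh one. Since $X\subseteq C_a$, only new elements are replaced.

Let $\mathfrak B$ be the union of all structures $\mathfrak A_\xi$, for relevant $\xi$, and all their clones. Any two of these pieces induce the same structure on their intersection. Thus, each piece is a substructure of $\mathfrak B$.

Order the new elements of $\mathfrak B$ by concatenating the orders of the extensions $\mathfrak A_\xi$ and placing the fresh copies of each element immediately after it. Each piece is now a subextension. Moreover, the natural map from $\mathfrak A_\xi$ to its $a$-clone is an isomorphism of extensions whose fixed points are exactly the elements of $\bar e_\xi(C_a)$.

### B.3 Final Steps

A *table* is a set of quadruples $(a,\bar g,H,\bar h)$, where $a\in C$, $H\in\Sigma$, and $\bar g,\bar h$ are partial functions from $V$ to the disjoint union of $\mathfrak X$ and $\{1,\dots,|V|\}$. Let $r$ be the number of tables. Apply Lemma 13 to $\mathfrak B$ and $r$ to get $\mathfrak R$. Let $k$ be the larger of $|V|$ and the number of elements of $\mathfrak R$. None of these choices depends on $\mathfrak U$.

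Now let $\mathfrak U$ be $k$-rich, let $w$ be a state of type $\tau$, and let $s$ be any strategy of team $C$. By Lemma 3, the rule $q_\tau(x)\mapsto\bar w(x)$ embeds $\mathfrak X$ into $\mathfrak U$. By richness, it extends to $\mathfrak R$, taken without its order. We may therefore regard $\mathfrak R$ as a substructure of $\mathfrak U$, with $q_\tau|X=\bar w|X$.

Colour each set $N$ of at most $|V|$ new elements of $\mathfrak R$ by a table, as follows. Take all quadruples $(a,\bar g,H,\bar h)$ such that $s_a(\bar g)=(H,\bar h)$ and all values of $\bar g$ and $\bar h$ lie in $\mathfrak X$ or $N$. Replace the $i$-th element of $N$ by the number $i$ throughout. Give larger sets the empty table.

Identify $\mathfrak B$ with the copy supplied by Lemma 13. Let $j$ be an isomorphism between two subextensions of $\mathfrak B$ with at most $|V|$ new elements each. It maps the $i$-th new element of the first to the $i$-th new element of the second, and the two have the same table. Hence, if all values of $\bar g$ and $\bar h$ lie in the domain of $j$, then

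$$s_a(\bar g)=(H,\bar h)\quad\text{implies}\quad s_a(j\circ\bar g)=(H,j\circ\bar h).\tag{5}$$

The first consequence is that, on the valuations $\bar e_\xi$, no actor signs correctly with a value that it does not see.

**Claim 1.** *Let $\xi$ be relevant and $a\in C$. If $s_a(\bar e_\xi|C_a)=(H,\bar h)$ and all values of $\bar h$ lie in $\bar e_\xi(V)$, then they lie in $\bar e_\xi(C_a)$.*

*Proof of Claim.* Let $j$ be the natural map from $\mathfrak A_\xi$ to its $a$-clone. Then $j\circ(\bar e_\xi|C_a)=\bar e_\xi|C_a$, so (5) gives $(H,j\circ\bar h)=(H,\bar h)$. Thus, the values of $\bar h$ are fixed points of $j$. ∎

For relevant $\xi$ and $a\in C$, let $I_a(\xi)$ be the set of instructions $(H,f)$ for $a$ such that

$$s_a(\bar e_\xi|C_a)=(H,\bar e_\xi\circ f).$$

**Claim 2.** *If $a$ has the same view in relevant situations $\xi$ and $\xi'$, then $I_a(\xi)=I_a(\xi')$.*

*Proof of Claim.* By Lemma 3, the rule $\bar e_\xi(y)\mapsto\bar e_{\xi'}(y)$, for $y\in C_a$, defines an isomorphism $j$ of structures. It fixes $\mathfrak X$, because $X\subseteq C_a$ and the two valuations agree on $X$. It preserves the order of new elements, because the two preorders agree on $C_a$. Thus, (5) gives $I_a(\xi)\subseteq I_a(\xi')$. The other inclusion is symmetric. ∎

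Define a protocol $P$ as follows. To the view of $a$ in a relevant situation $\xi$ with $I_a(\xi)\ne\varnothing$, assign a member of $I_a(\xi)$. To every other view, assign *idle*. This is well defined by Claim 2.

By the assumption of Lemma 8, protocol $P$ does not win the target at $\tau$. So there are a relevant situation $\xi=(\sigma,\preceq)$ and a type $\sigma'\in S$ such that

$$\alpha\in\sigma,\qquad out_P(\xi)\subseteq\sigma',\qquad\varphi\notin\sigma'.\tag{6}$$

Let $u=(\sigma,\bar e_\xi)$. This is a state, and $w\sim_Xu$. Let $v$ be any state of type $\sigma'$. Let $\delta$ follow $s$ in $u$ and assign *idle* to all actors outside $C$.

**Claim 3.** *Each formula that $\delta$ triggers in $u$ is activated by $P$ in $\xi$.*

*Proof of Claim.* Let $\delta$ trigger $H=[D]^\beta_Z\psi$. Then $H,\beta\in\sigma$. Consider any $a\in D$. Since $\delta(a)=(H,\bar e_\xi|D_a)$ is not *idle*, we have $a\in C$ and

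$$s_a(\bar e_\xi|C_a)=(H,\bar e_\xi|D_a).$$

By Claim 1, $\bar e_\xi|D_a=\bar e_\xi\circ f$ for some $f:D_a\to C_a$. Thus, $I_a(\xi)$ is nonempty, and $P$ gives $a$ an instruction $(H',f')\in I_a(\xi)$. By the definition of $I_a(\xi)$,

$$(H',\bar e_\xi\circ f')=(H,\bar e_\xi|D_a).$$

Hence, $H'=H$. Also, $y\approx f'(y)\in\sigma$ for all $y\in D_a$, because $\bar e_\xi$ realises $\sigma$. These are the conditions of Definition 4. ∎

By Claim 3 and (6), set $F(v)$ contains the goal of every formula that $\delta$ triggers in $u$. Therefore, $(u,\delta,v)\in M$. Finally, $\alpha\in F(u)$ and $\varphi\notin F(v)$ by (6). This proves Lemma 8. ∎

## C The Lower Bound in Theorem 4

The following tiling problem is 2NEXPTIME-hard by Theorem 6.1.2 of Börger, Grädel, and Gurevich (1997). The input is a finite set $\Lambda$, relations $\rho_{\rm hor},\rho_{\rm ver}\subseteq\Lambda^2$, and a nonempty word $t_0\dots t_{n-1}$ over $\Lambda$. Let $N=2^{2^n}$. The question is whether there is a function $t:\mathbb Z_N^2\to\Lambda$ such that $t(i,0)=t_i$ for $i<n$ and, for all $i,j$,

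$$(t(i,j),t(i+1,j))\in\rho_{\rm hor},\qquad(t(i,j),t(i,j+1))\in\rho_{\rm ver}.$$

We let values encode cells, addressing their binary digits by tuples as in Grädel (1999). The variables are $o,l,x,y$ and two blocks $Z$ and $Z'$ of $n$ variables each. Let $X=\{o,l\}$, $C_a=X\cup\{x\}$, $C_b=X\cup\{y\}$, and

$$\gamma\;=\;o\not\approx l\wedge\mathsf K_\varnothing\bigwedge_{z\in Z\cup Z'}\ \bigwedge_{c\in\{o,l\}}\neg\mathsf K_{V\setminus\{z\}}\neg(z\approx c).$$

Fix a state $w\Vdash\gamma$ and consider only states $u\sim_Xw$. Read $\bar w(o)$ as 0 and $\bar w(l)$ as 1. An assignment of these two values to a block is then an *address* in $\{0,\dots,2^n-1\}$.

By $\gamma$, changing one variable at a time, we can put any address in either block while all other variables keep their values. So, if the truth of $\chi$ depends only on the valuation, then

$$\forall Z\,\chi\;=\;\mathsf K_{V\setminus Z}\Big(\Big(\bigwedge_{z\in Z}(z\approx o\vee z\approx l)\Big)\to\chi\Big)$$

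says that $\chi$ holds for all addresses in block $Z$. We define $\forall Z'$ likewise. All formulae below are Boolean combinations of facts, so their truth does depend only on the valuation. The conditions $Z=Z'$, $Z<Z'$, and $Z=j$ on addresses are Boolean combinations of equations, of size polynomial in $n$.

For $h\in\{1,2\}$, let $\xi_h=\mathsf K_{\{x\}\cup Z}\,p_h$ and $\eta_h=\mathsf K_{\{y\}\cup Z}\,q_h$. The truth values of $\xi_h$ at the $2^n$ addresses are the binary digits of a number $\mu_h<N$, with the least significant digit at address 0. This number depends only on the value of $x$. In the same way, $\eta_h$ defines a number $\nu_h$ that depends only on the value of $y$. Put

$$\begin{aligned}
Eq_h&=\forall Z\,(\xi_h\leftrightarrow\eta_h),\\
Succ_h&=\forall Z\,\Big(\neg(\xi_h\leftrightarrow\eta_h)\leftrightarrow\forall Z'\big(Z=Z'\to\forall Z\,(Z<Z'\to\xi_h)\big)\Big),\\
Is_{h,i}&=\forall Z\,\Big(\xi_h\leftrightarrow\bigvee_{j\in J_i}Z=j\Big),
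\end{aligned}$$

where $i<n$ and $J_i$ is the set of positions of ones in the binary expansion of $i$.

Formula $Eq_h$ says that $\nu_h=\mu_h$, and $Is_{h,i}$ says that $\mu_h=i$. Formula $Succ_h$ says that the two numbers differ at a position exactly when all lower digits of $\mu_h$ are ones. That is, $\nu_h\equiv\mu_h+1\pmod N$.

Consider the task with colours $\Lambda$ and the rules

$$(Eq_1\wedge Eq_2,\ =),\qquad(Succ_1\wedge Eq_2,\ \rho_{\rm hor}),\qquad(Eq_1\wedge Succ_2,\ \rho_{\rm ver}),$$

$$(Is_{1,i}\wedge Is_{2,0},\ \{t_i\}\times\Lambda)\quad\text{for }i<n.$$

Formula $\gamma\to sol$ is computable in polynomial time. It has two actors and only identity feeds. We show that it is valid iff a tiling exists.

Suppose that $t$ is a tiling and $w\Vdash\gamma$. Let $a$ output $t(\mu_1,\mu_2)$ and let $b$ output $t(\nu_1,\nu_2)$, with arbitrary outputs on inputs that occur in no state $u\sim_Xw$. This is a solution in $w$, so $w\Vdash sol$ by Lemma 11.

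Conversely, suppose that $\gamma\to sol$ is valid. Consider a game whose states are all valuations in which $o=0$, $l=1$, the block variables are in $\{0,1\}$, and $x,y\in\mathbb Z_N^2$. Let $p_h$ hold iff the $h$-th coordinate of $x$ has digit 1 at the address held by $Z$. Define $q_h$ in the same way from $y$. Then $\gamma$ holds in all states, $(\mu_1,\mu_2)$ is the value of $x$, and $(\nu_1,\nu_2)$ is the value of $y$.

By the validity of $\gamma\to sol$ and part 2 of Lemma 11, the task has a solution in this game. By the first rule, both actors use the same function on $\mathbb Z_N^2$. By the other rules, this function is a tiling. ∎
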